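\documentclass[runningheads]{llncs}
\usepackage{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}

\begin{document}
\title{The Oracle Complexity of Rademacher Averages:\\ Beating Monte Carlo, and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Oracle Complexity of Rademacher Averages}
\maketitle

\begin{abstract}
The Empirical Rademacher Average (ERA) of a set of functions is usually estimated by averaging $n$ suprema over random signs, with a relative error of order $n^{-1/2}$. We determine, up to doubly logarithmic factors, the best accuracy that any method can obtain from $n$ suprema. We give a polynomial-time estimator with relative error $O\big((\ln\ln n)^3/(\sqrt n\ln n)\big)$, for every set of functions and every sample size, and we prove that $\Omega\big(1/(\sqrt n\ln n)\big)$ is unavoidable. Relative accuracy $\varepsilon$ therefore costs $\varepsilon^{-2}(\ln\frac1\varepsilon)^{-2+o(1)}$ suprema. The same holds for the mean width of a convex body given by a linear optimization oracle. We also settle when the known bounds based on the empirical wimpy variance have the optimal rate: they can be improved by an unbounded factor if and only if the effective dimension of the set of functions is $n^{o(1)}$.
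\end{abstract}

\section{Introduction}

Rademacher Averages are a standard way to turn a sample into a guarantee of uniform convergence \citep{Kol01,BM02}. The \emph{Empirical Rademacher Average} (ERA) of a set of functions $\F$ on $m$ points is an average of $2^m$ suprema over $\F$, one for each vector of signs. In applications it is replaced by the mean of $n$ randomly chosen suprema, the \emph{$n$-Monte Carlo Empirical Rademacher Average} ($n$-MCERA). This approach is used in adaptive data analysis \citep{DU19}, pattern mining \citep{MCRapper} and network analysis \citep{SILVAN}. Each supremum is an optimization problem of the same kind as empirical risk minimization, so the number $n$ of suprema is the natural measure of cost.

\citet{Pel20} pointed out that the bounded difference analysis needs $n\approx m$ suprema to estimate the ERA within $O(1/m)$, and asked whether accurate estimates can be had from far fewer. Using self-bounding functions, he proved bounds that scale with the \emph{empirical wimpy variance} $\hat\sigma^2$; see also \citet{CR20}. \citet{SILVAN} sharpened the error term to $\sqrt{4\hat\sigma^2\ln(1/\delta)/(nm)}$. All these results concern the same estimator, and all decay as $n^{-1/2}$. They do not tell us whether this rate is a limit of the problem or only of the estimator.

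The $n$-MCERA does leave information unused. It chooses its signs without looking at earlier answers, and it discards the function that attains each supremum. In the related problem of estimating the trace of a positive semidefinite matrix, using such information lowers the cost of relative accuracy $\varepsilon$ from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ \citep{Hutch}. That method relies on linear structure which a general set of functions lacks. For general sets, \citet{DNOS} and \citet{Nad26} studied sparse approximations of Gaussian suprema. The latter shows that $\exp(O(\eta^{-2}))$ affine functions suffice for $L^2$ error $\eta$ times the mean. This result concerns Gaussian weights and a known index set, and an approximation of that size, used as a control variate, would account for one factor of $\ln\frac1\varepsilon$. We know of no estimator of the ERA that improves on $\varepsilon^{-2}$ uniformly over $\F$ and $m$.

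\textbf{Our contributions.}
We consider all algorithms that compute $n$ adaptively chosen suprema and see the maximizers. We show that, at fixed confidence, their best worst-case relative error lies between
\[
\frac{c}{\sqrt n\,\ln n}\qquad\text{and}\qquad\frac{C(\ln\ln n)^3}{\sqrt n\,\ln n}\enspace .
\]
The upper bound (Theorem~\ref{thm:main}, Section~\ref{sec:upper}) needs no structural assumption on $\F$, does not depend on $m$, and is attained in polynomial time. The lower bound (Theorem~\ref{thm:lower}, Section~\ref{sec:lower}) already holds for functions with values in $\{-1,0,1\}$. So Monte Carlo uses $(\ln\frac1\varepsilon)^{2-o(1)}$ times more suprema than necessary, and a polynomial saving, as for traces, is impossible. The saving disappears if only the values of the suprema are seen (Theorem~\ref{thm:values}).

We then turn to bounds in terms of the wimpy variance. Theorems~\ref{thm:varupper} and~\ref{thm:varlower} show that the rate $\sqrt{\hat\sigma^2/(nm)}$ can be beaten exactly when the effective dimension, $m$ times the squared ERA divided by $\hat\sigma^2$, is subpolynomial in $n$. As for accuracy $O(1/m)$, we find that it requires $\Omega(m/\ln^3m)$ suprema for bounded functions in the worst case, whatever the algorithm. Section~\ref{sec:gauss} transfers the main result to the mean width of convex bodies.

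Our estimator rests on the observation that convexity traps the supremum, at \emph{every} sign vector, between two noise-stable functions whose gap is small on average. We learn both functions from maximizers. We then run many Monte Carlo trials, but compute the supremum in a trial only with probability proportional to the gap. Weighting by such probabilities is the classical device of \citet{HT52}; see \citet{ZC24} for its use with learned predictors. The noise stability of self-bounding functions in $L^1$ was established by \citet{FKV}. To learn the two functions cheaply we adapt the method of random partitions and hypercontractivity of \citet{BK97} and \citet{KKLMS}, replacing monomials by products of non-orthogonal linear forms.

\section{Preliminaries}\label{sec:prelims}

Let $\F$ be a set of real functions that contains the zero function, and fix a sample $s_1,\dots,s_m$. All quantities of interest depend only on
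\[
T\doteq\Big\{\tfrac1m\big(f(s_1),\dots,f(s_m)\big):f\in\F\Big\}\subset\R^m\enspace ,
\]
which we assume to be compact. For a compact $K\subset\R^m$ let $h_K(w)\doteq\max_{t\in K}\ip tw$, and write $h\doteq h_T$. Throughout, $x$ is uniform on $\{-1,1\}^m$ and $|\cdot|$ is the Euclidean norm. The ERA and the empirical wimpy variance are
\[
R\doteq\E\,h(x)\enspace ,\qquad \hat\sigma^2\doteq\sup_{f\in\F}\frac1m\sum_{i=1}^mf(s_i)^2=m\max_{t\in T}|t|^2\enspace .
\]
The $n$-MCERA is the mean of $n$ independent copies of $h(x)$.

\begin{definition}[Oracle and estimator]
An \emph{oracle} for $T$ is a map $w\mapsto t(w)\in T$ with $\ip{t(w)}w=h(w)$ for all $w\in\R^m$. An \emph{$n$-call estimator} is a randomized algorithm that knows $m$, evaluates an oracle at no more than $n$ adaptively chosen vectors, and outputs a number $\tilde R$.
\end{definition}

Our upper bounds hold for every oracle and only use $w\in\{-1,0,1\}^m$, that is, suprema on sub-samples. Our lower bounds allow all $w\in\R^m$. Running times refer to real arithmetic, with symmetric eigendecomposition available at polynomial cost.

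We write $\mathcal C(v,d)$ for the collection of instances with
\[
\hat\sigma^2\le v\qquad\text{and}\qquad R\le\sqrt{dv/m}\enspace ,
\]
and call $d$ the \emph{effective dimension}. One may always take $d=m$, and Massart's lemma allows $d=2\ln|\F|$.

For $\kappa\ge1$, a compact set $K$ is \emph{$\kappa$-normal} if it contains $0$, lies in the Euclidean unit ball, and has $\E\,h_K(x)\le\kappa$. Norms $\|\cdot\|_q$ and inner products of functions refer to the uniform measure on the cube. We write $\chi_S(x)=\prod_{i\in S}x_i$, and $g^{\le k}$, $g^{>k}$ for the parts of $g=\sum_S\ip g{\chi_S}\chi_S$ with $|S|\le k$ and $|S|>k$. The symbol $\E_I$ denotes expectation over the coordinates in $I$, and $\circ$ is the coordinatewise product. The letters $c,C$ stand for positive absolute constants that may change between occurrences. We always assume $0<\delta\le1/100$, and set $\ell\doteq\ln(1/\delta)$.

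\section{Standard tools and bounds}\label{sec:standard}

\subsection{Rademacher processes}

We use the hypercontractive inequality \citep[Theorem~9.21]{OD14}: a polynomial $p$ of degree at most $e$ on the cube satisfies
\begin{equation}\label{eq:hyper}
\|p\|_q\le q^{e/2}\|p\|_2\qquad(q\ge2)\enspace .
\end{equation}
If $0\in K$, then $\E\max_{t\in K}|\ip tx|\le2\,\E h_K$. The inequality $\E|\ip tx|\ge|t|/\sqrt2$ \citep{Sza76} and the Khintchine--Kahane inequality \citep[Theorem~4.7]{LT91} then give, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:khintchine}
\max_{t\in K}|t|\le3\,\E h_K\enspace ,\qquad\|h_K\|_4\le C_0\,\E h_K\enspace .
\end{equation}
We also need Talagrand's Sudakov-type minoration for Rademacher processes. Here $\mathbb B_1$ and $\mathbb B_2$ are the unit balls of $\ell_1$ and $\ell_2$. Requiring the centres to lie in $K$ only affects the constant.

\begin{lemma}[\citealp{LT91}, Theorem 4.15]\label{lem:sudakov}
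There is an absolute constant $C_1$ such that, for every $\kappa$-normal $K$ and every $\alpha>0$, there are $t^1,\dots,t^M\in K$ with
\[
\ln M\le C_1\kappa^2/\alpha^2\enspace ,\qquad K\subset\bigcup_{j\le M}\big(t^j+\alpha\mathbb B_2+C_1\kappa\mathbb B_1\big)\enspace .
\]
\end{lemma}

\subsection{Confidence and testing}

If an estimator meets an error bound with probability $3/4$, then by Hoeffding's inequality the median of $\lceil8\ell\rceil$ independent runs meets it with probability $1-\delta$. For lower bounds we use the following fact.

\begin{lemma}\label{lem:test}
If two distributions have Kullback--Leibler divergence at most $\ell/2$, then no test between them has both error probabilities at most $2\delta$.
\end{lemma}
\begin{proof}
By the Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsy09}, the two error probabilities sum to at least $\frac12\exp(-\ell/2)=\frac12\sqrt\delta>4\delta$. \qed
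\end{proof}

\subsection{Standard probabilistic bound to the ERA}

\citet[Theorem~4.1]{SILVAN} show that, with probability at least $1-\delta$, the ERA exceeds the $n$-MCERA by at most
\begin{equation}\label{eq:standard}
\sqrt{4\hat\sigma^2\ell/(nm)}\enspace .
\end{equation}
By \eqref{eq:khintchine} this is at most $6R\sqrt{\ell/n}$. No analysis of the $n$-MCERA can improve the order in $n$: for $T=\{0,(1,0,\dots,0)\}$ its standard deviation is exactly $R/\sqrt n$.

\section{New estimators of the ERA}\label{sec:upper}

Section~\ref{sec:structure} collects the properties of the supremum that we need, and Section~\ref{sec:bounds} derives the estimators. The proofs are in the Appendix.

\subsection{Structural properties of the supremum}\label{sec:structure}

We start from a form of the self-bounding property that survives fixing some of the signs. Its first part is the usual Efron--Stein computation. Its second part says that the linear part of a restriction is an average of maximizers, up to a vector of small $\ell_1$ norm.

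\begin{lemma}\label{lem:selfbounding}
Let $K$ be $\kappa$-normal, let $g=h_K$, and let $t(\cdot)$ be an oracle for $K$. Fix the signs outside a set $I$, and put $r_i\doteq\E_I[t_i(x)x_i]$ for $i\in I$. Then
\begin{enumerate}
\item[(i)] $\sum_{S\subseteq I}|S|\,(\E_I[g\chi_S])^2\le2$, so the restriction of $g$ has variance at most $2$;
\item[(ii)] $\big|\E_I[g\,x_i]-\E_I[t_i]\big|\le r_i$ for all $i\in I$, and $\sum_{i\in I}r_i\le\kappa$.
\end{enumerate}
\end{lemma}

The next statement provides the two functions that trap $h$. Let $0<\tau\le1/2$, and let $\zeta\in\{0,1\}^m$ have independent coordinates, each equal to $0$ with probability $\tau$. Erasing or flipping the signs where $\zeta$ vanishes gives
\[
g_0(x)\doteq\E_\zeta\,h(\zeta\circ x)\enspace ,\qquad g_1(x)\doteq\E_\zeta\,h\big((2\zeta-\mathbf 1)\circ x\big)\enspace .
\]

\begin{proposition}\label{prop:sandwich}
The functions $g^-\doteq2g_0-g_1$ and $g^+\doteq g_0/(1-\tau)$ satisfy
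\[
g^-\le h\le g^+\ \text{ everywhere}\enspace ,\qquad\E[g^+-g^-]\le2\tau R\enspace .
\]
If $T\subset\mathbb B_2$, then $\|g_0^{>k}\|_2^2$ and $\|g_1^{>k}\|_2^2$ are at most $2(1-\tau)^k$ for all $k\ge0$.
\end{proposition}

Thus $g_0$ and $g_1$ are close to polynomials of degree about $k=\tau^{-1}\ln\frac1\tau$. A general polynomial of this degree has about $m^k$ coefficients. To save two logarithms we need a description whose size is $\exp(k^{1+o(1)})$, independently of $m$.

Fix a partition of the coordinates into blocks $I_1,\dots,I_B$, where $B$ is a power of two and blocks may be empty. A \emph{product} is a function $u=u_1\cdots u_B$, where $u_b$ is an affine function of the signs in $I_b$ with $\|u_b\|_2\le1$. Let $\Pi$ be the orthogonal projection on the span of those $\chi_S$ with $|S|\le k$ and $|S\cap I_b|\le1$ for all $b$.

\begin{proposition}\label{prop:products}
Let $K$ be $\kappa$-normal, $2\le k\le B$ and $0<\eta\le1$. There is a finite linear combination of products $\phi=\sum_uc_uu$ such that
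\[
\|\Pi h_K-\phi\|_2\le\eta\enspace ,\qquad\sum_u|c_u|\le\exp\big(Ck\,\ln B\,\ln(B\kappa/\eta)\big)\enspace .
\]
\end{proposition}

The factors of these products are unknown. The maximizers returned by the oracle reveal a low-dimensional space in which to look for them, and this removes the dependence on $m$.

\begin{proposition}\label{prop:learn}
Let $T$ be $\kappa$-normal. Let $\zeta\in\{-1,0,1\}^m$ have i.i.d.\ coordinates with a known law, and let $g(x)\doteq\E_\zeta\,h(\zeta\circ x)$. Suppose that $\|g^{>k}\|_2\le\eta$, where $k\ge2$ and $0<\eta\le1$. There is an algorithm that, given $\kappa,k,\eta$, makes at most
\[
n_0=\exp\big(Ck\,\ln(k/\eta)\,\ln(k\kappa/\eta)\big)
\]
calls and returns a function $\tilde g$ such that $\|g-\tilde g\|_2\le7\eta$ with probability at least $0.96$. Evaluating $\tilde g$ requires no calls. The algorithm and each evaluation take time polynomial in $m$ and $n_0$.
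\end{proposition}

\subsection{New probabilistic bounds on the ERA}\label{sec:bounds}

Rescale $T$ so that $R$ is of order one, and let $\tilde g^\pm$ be the learned versions of $g^\pm$. One trial of our estimator draws $x$ and calls the oracle at $x$ only with probability
\[
\pi(x)=\min\big\{1,\ \tau\,|\tilde g^+(x)-\tilde g^-(x)|+\tau^2\big\}\enspace .
\]
It returns $\tilde g^+(x)$ if no call was made, and $\tilde g^+(x)+(h(x)-\tilde g^+(x))/\pi(x)$ otherwise. Such a trial is unbiased and has variance $O(1)$, like an ordinary Monte Carlo trial, but it costs only $O(\tau^2)$ calls on average. Proposition~\ref{prop:learn} lets us take $\tau$ almost as small as $1/\ln n$. This gives our main result.

\begin{theorem}\label{thm:main}
For $n\ge C$ and $\ell\le\sqrt n$, there is an $n$-call estimator, running in time polynomial in $m$ and $n$, with the following property. For every $\F$ and every sample, with probability at least $1-\delta$,
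\[
|\tilde R-R|\le C\,\frac{(\ln\ln n)^3}{\ln n}\sqrt{\frac\ell n}\;R\enspace .
\]
\end{theorem}

When the wimpy variance is known, as it is in \eqref{eq:standard}, we can also improve that bound on its own scale.

\begin{theorem}\label{thm:varupper}
Let $v>0$, $d\ge1$, and let $k\ge2$ be an integer with $n\ge\ell\exp\big(Ck\ln k\,\ln(kd)\big)$. There is a polynomial-time $n$-call estimator such that, on every instance in $\mathcal C(v,d)$, with probability at least $1-\delta$,
\[
|\tilde R-R|\le\frac C{\sqrt k}\sqrt{\frac{v\ell}{nm}}\enspace .
\]
\end{theorem}

For example, if $\delta$ is fixed and $d$ is at most a fixed power of $\ln n$, the gain over \eqref{eq:standard} is of order $\sqrt{\ln n}/\ln\ln n$.

\section{New lower bounds for estimating the ERA}\label{sec:lower}

\subsection{Bounds on the relative error}

The factor $\ln n$ in Theorem~\ref{thm:main} cannot be increased. Our proof follows the method of \citet{Bak59}: we hide many independent bits in $\F$, in such a way that a call with any real weights reveals at most one of them.

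\begin{theorem}\label{thm:lower}
Let $n\ge\ell$ and $m\ge\log_2n+10$. For every $n$-call estimator, and for each of the two events below, there are a set of $O(n)$ functions with values in $\{-1,0,1\}$ and an oracle for which $R>0$ and the event has probability greater than $\delta$:
\[
\text{(a)}\quad|\tilde R-R|\ge\frac c{\ln n}\sqrt{\frac\ell n}\;R\enspace ,\qquad\qquad\text{(b)}\quad|\tilde R-R|\ge\frac c{(\ln n)^{3/2}}\sqrt{\frac\ell{nm}}\enspace .
\]
\end{theorem}

Part (b) shows that additive accuracy $O(1/m)$ needs $\Omega(m/\ln^3m)$ suprema. Solving Theorem~\ref{thm:main} and part (a) for $n$ gives the oracle complexity of the ERA.

\begin{corollary}\label{cor:complexity}
Fix $\delta$. For all small enough $\varepsilon$, the least number $n(\varepsilon)$ of calls that gives relative error $\varepsilon$ with probability $1-\delta$, for all $\F$ and $m$, satisfies
\[
\frac{c\,\ell}{\varepsilon^2\ln^2(1/\varepsilon)}\le n(\varepsilon)\le\frac{C\,\ell\,(\ln\ln(1/\varepsilon))^6}{\varepsilon^2\ln^2(1/\varepsilon)}\enspace .
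\]
\end{corollary}

The maximizers are essential for this saving.

\begin{theorem}\label{thm:values}
Let $n\ge\ell$, and let $m$ be large enough in terms of $n$ and $\delta$. For every $n$-call estimator that only uses the values $h(w)$, there is an instance with $R>0$ on which $|\tilde R-R|\ge cR\sqrt{\ell/n}$ with probability greater than $\delta$.
\end{theorem}

\subsection{Variance-dependent bounds}

We now show that the restriction on $d$ in Theorem~\ref{thm:varupper} is needed. The hard instances are Euclidean balls perturbed by random polynomials of degree $2j$. For $j=1$ the argument is close to known lower bounds for trace estimation \citep{WWZ14,JPWZ21}. Higher degrees let us work in dimension much smaller than $n$.

\begin{theorem}\label{thm:varlower}
Let $v>0$, and let $j,d\ge1$ be integers with $\ell\le d\le m$ and $(d/j)^j\ge64n$. For every $n$-call estimator there is an instance in $\mathcal C(v,d)$ on which, with probability greater than $\delta$,
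\[
|\tilde R-R|\ge\frac c{j^{5/2}}\sqrt{\frac{v\ell}{nm}}\enspace .
\]
\end{theorem}

Take $j=1$ and $d=m\ge\max\{64n,\ell\}$. Then no estimator has an error guarantee of smaller order than \eqref{eq:standard} in terms of the wimpy variance alone. More generally, we obtain the exact threshold.

\begin{corollary}\label{cor:threshold}
Fix $\delta$ and a sequence of integers $d_n\ge1$. There are $n$-call estimators with error $o\big(\sqrt{v/(nm)}\big)$ at confidence $1-\delta$, uniformly over $m$, $v$ and $\mathcal C(v,d_n)$, if and only if $\ln d_n=o(\ln n)$.
\end{corollary}
\begin{proof}
If $\ln d_n=o(\ln n)$, then every fixed $k$ is eventually allowed in Theorem~\ref{thm:varupper}. Otherwise $d_n\ge n^\beta$ for some $\beta>0$ and infinitely many $n$. For the large ones among these, Theorem~\ref{thm:varlower} applies with $j=\lceil2/\beta\rceil$. \qed
\end{proof}

\section{New bounds for Gaussian averages}\label{sec:gauss}

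The Gaussian width of a compact set $K\subset\R^m$ is $W(K)\doteq\E\,h_K(G)$, where $G$ is a standard Gaussian vector. It equals the mean width of the convex hull of $K$, up to a factor that depends only on $m$. An oracle for $K$ is a linear optimization oracle.

\begin{theorem}\label{thm:gauss}
Let $n\ge C$ and $\ell\le\sqrt n$. In every dimension, $n$ calls suffice to estimate $W(K)$ with relative error at most $C(\ln\ln n)^3(\ln n)^{-1}\sqrt{\ell/n}$, with probability at least $1-\delta$. If $m\ge256n$, then every $n$-call estimator has, on some polytope, relative error at least $c(\ln n)^{-1}\sqrt{\ell/n}$ with probability greater than $\delta$.
\end{theorem}

\section{Conclusions}

We showed that estimating a Rademacher Average with relative accuracy $\varepsilon$ takes $\varepsilon^{-2}(\ln\frac1\varepsilon)^{-2+o(1)}$ suprema, and we identified the effective dimensions for which the wimpy variance rate is optimal.

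Two limitations remain. First, our bounds on the relative error differ by a factor $(\ln\ln n)^3$. We expect the lower bound to give the true order, but we have not proved this. Second, the constants in Proposition~\ref{prop:learn} are large, and we do not claim that the new estimator beats the $n$-MCERA at the values of $n$ now used in practice. Its last stage, however, is unbiased for any choice of $\tilde g^\pm$, so it could be combined with cheaper surrogates for structured sets of functions.

\appendix
\section{Missing proofs}

\subsection{Proof of Lemma~\ref{lem:selfbounding}}
\begin{proof}
Let $x^{(i)}$ be $x$ with the $i$-th sign flipped. Since $g(x^{(i)})\ge\ip{t(x)}{x^{(i)}}$,
\begin{equation}\label{eq:flip}
g(x)-g(x^{(i)})\le2t_i(x)x_i\enspace .
\end{equation}
By Parseval's identity and symmetry, the sum in (i) equals $\frac12\sum_{i\in I}\E_I\big(g(x)-g(x^{(i)})\big)_+^2$. By \eqref{eq:flip} this is at most $2\,\E_I|t(x)|^2\le2$.

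For (ii), let $x^\pm$ be $x$ with the $i$-th sign set to $\pm1$. Then \eqref{eq:flip} gives
\[
t_i(x^-)\le\tfrac12\big(g(x^+)-g(x^-)\big)\le t_i(x^+)\enspace .
\]
The middle term is $\E_{\{i\}}[gx_i]$. The interval has midpoint $\E_{\{i\}}[t_i]$ and half-length $\E_{\{i\}}[t_ix_i]$. Averaging over the other signs in $I$ proves the first claim. Finally, Jensen's inequality gives $\sum_{i\in I}r_i\le\E_I\max_{t\in K}\sum_{i\in I}t_ix_i\le\E g\le\kappa$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sandwich}}
\begin{proof}
The function $h$ is convex and positively homogeneous. Since $\E_\zeta[\zeta\circ x]=(1-\tau)x$, we get $g_0\ge(1-\tau)h$. Since $\zeta\circ x$ is the midpoint of $x$ and $(2\zeta-\mathbf 1)\circ x$, we get $2g_0\le h+g_1$. Moreover $\E g_1=R$ and $\E g_0\ge(1-\tau)R$, so
\[
\E[g^+-g^-]=R-\Big(2-\frac1{1-\tau}\Big)\E g_0\le R-(1-2\tau)R=2\tau R\enspace .
\]
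Now let $T\subset\mathbb B_2$, and put $h_\zeta(x)\doteq h(\zeta\circ x)=h_{\zeta\circ T}(x)$. By Lemma~\ref{lem:selfbounding}, $h$ and each $h_\zeta$ have variance at most $2$. We have $\ip{g_1}{\chi_S}=(1-2\tau)^{|S|}\ip h{\chi_S}$. Also $\ip{h_\zeta}{\chi_S}=0$ unless $\zeta$ equals $1$ on $S$, so the Cauchy--Schwarz inequality gives
\[
\ip{g_0}{\chi_S}^2\le(1-\tau)^{|S|}\,\E_\zeta\ip{h_\zeta}{\chi_S}^2\enspace .
\]
Summing over $|S|>k$ proves both tail bounds. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:products}}

A \emph{dictionary} in a finite-dimensional Hilbert space $H$ is a finite spanning family $D$ of unit vectors. Put
\[
\|y\|_D\doteq\min\Big\{\sum_{u\in D}|c_u|:y=\sum_{u\in D}c_uu\Big\}\enspace .
\]
We say that $D$ has \emph{Bessel bound} $A$ if $\sum_{u\in D}\ip uy^2\le A\|y\|^2$ for all $y\in H$. A \emph{mixture} of $D$ is an operator $\Sigma=\sum_up_u\,uu^{\top}$, where $p$ is a probability vector on $D$.

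If $y$ lies in the span of the eigenvectors of a mixture $\Sigma$ with eigenvalues at least $\theta>0$, then $y=\sum_up_u\ip u{\Sigma^{-1}y}u$, with the inverse taken on that span. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:top}
\|y\|_D\le\ip y{\Sigma^{-1}y}^{1/2}\le\|y\|/\sqrt\theta\enspace .
\end{equation}
The next lemma is a converse in which one mixture serves a whole family of vectors.

\begin{lemma}\label{lem:mixture}
Let $D$ have Bessel bound $A$, and let $\psi$ map a cube into $H$, with $\|\psi(x)\|_D\le N$ for all $x$. There is a mixture $\Sigma$ of $D$ with the following property. Let $\theta>0$ and $q\ge\max\{2,\ln(A/\theta)\}$. Let $Q$ be the projection on the eigenvectors of $\Sigma$ with eigenvalues below $\theta$, and let $P$ be the orthogonal projection on any space of polynomials of degree at most $e$. Then
\[
\|(Q\otimes P)\psi\|_2\le4Nq^{e/2}\sqrt\theta\enspace .
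\]
\end{lemma}
\begin{proof}
Write $\psi(x)=N\sum_u\epsilon_u(x)p_u(x)u$, where $|\epsilon_u(x)|\le1$ and $p(x)$ is a probability vector. Let $\Sigma$ be the mixture with weights $p_u\doteq\E\,p_u(x)$.

We may assume $(Q\otimes P)\psi\ne0$. Let $U$ be this function divided by its norm, and set $a_u\doteq\|\ip u{U(\cdot)}\|_2$. Then $\sum_ua_u^2\le A$. Since $U$ takes values in the range of $Q$, we also have $\sum_up_ua_u^2=\E\ip U{\Sigma U}\le\theta$. Define
\[
\xi(x)\doteq\max_{u\in D}\frac{|\ip u{U(x)}|}{\sqrt{a_u^2+\theta}}\enspace .
\]
Each $\ip u{U(\cdot)}$ has degree at most $e$, so \eqref{eq:hyper} gives
\[
\E\,\xi^q\le q^{eq/2}\sum_u\Big(\frac{a_u^2}{a_u^2+\theta}\Big)^{q/2}\le q^{eq/2}\,\frac A\theta\enspace .
\]
Hence $\|\xi\|_2\le\exp(1)\,q^{e/2}$. By the inequalities of Cauchy--Schwarz and Jensen,
\[
\|(Q\otimes P)\psi\|_2=\E\ip\psi U\le N\,\E\Big[\xi(x)\sum_up_u(x)\sqrt{a_u^2+\theta}\Big]\le N\|\xi\|_2\Big(\sum_up_u(a_u^2+\theta)\Big)^{1/2}\enspace .
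\]
The last factor is at most $\sqrt{2\theta}$, and $\sqrt2\exp(1)<4$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:products}]
Passing to the convex hull does not change $g\doteq h_K$, so assume that $K$ is convex. Write $B=2^s$ and $\alpha\doteq\eta/(2\sqrt B)$, and take $t^1,\dots,t^M$ from Lemma~\ref{lem:sudakov}. Let $q\doteq C_2(B\kappa/\eta)^2$. Since $k\le B$ and $\ln M\le4C_1B\kappa^2/\eta^2$, a large enough absolute constant $C_2$ ensures
\begin{equation}\label{eq:q}
q\ge1+(C_1+1)\kappa\enspace ,\qquad q\ge36\sqrt B/\eta\enspace ,\qquad q\ge k\ln(M+1)+6ks\ln q\enspace .
\end{equation}

We identify vectors of $\R^{I_b}$ isometrically with linear forms in the signs of $I_b$. Let $D_b$ consist of the coordinate vectors of $I_b$ and of the nonzero restrictions of $t^1,\dots,t^M$ to $I_b$, normalized to unit length. It has Bessel bound $M+1$.

Place the blocks at the leaves of a complete binary tree. For a node $\nu$, let $H_{\nu,d}$ be the span of the monomials that have one variable in each of $d$ distinct blocks below $\nu$. Let $D_{\nu,d}$ consist of all functions obtained by choosing $d$ distinct blocks $b$ below $\nu$ and multiplying one element of each $D_b$. In particular $D_{\nu,0}=\{1\}$. Different sets of blocks give orthogonal functions, and Bessel bounds multiply under tensor products. So $D_{\nu,d}$ is a dictionary of $H_{\nu,d}$ with Bessel bound $(M+1)^d$. Terms whose space is $\{0\}$ are omitted below.

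Set $\alpha_0\doteq\alpha$ and $\alpha_j\doteq\sqrt2(\alpha_{j-1}+5/q)$. We prove the following by induction on $j$.

\medskip\noindent\emph{Claim.} Let $\nu$ have height $j$. Let $F$ be obtained from $g$ by fixing, in any way, all signs outside the blocks below $\nu$, and let $F_d$ be its projection on $H_{\nu,d}$. Then there are $\phi_d\in H_{\nu,d}$, $1\le d\le k$, with
\[
\|\phi_d\|_{D_{\nu,d}}\le q^{(3j+1)d}\enspace ,\qquad\sum_{d=1}^k\|F_d-\phi_d\|_2^2\le\alpha_j^2\enspace .
\]

\emph{Leaves.} At a leaf $b$ only $d=1$ occurs. By Lemma~\ref{lem:selfbounding}(ii), $F_1$ is the restriction to $I_b$ of the point $\E_{I_b}[t(x)]\in K$, plus a vector of $\kappa\mathbb B_1$. It is therefore within distance $\alpha$ of the restriction of some $t^i$ plus a vector of $(C_1+1)\kappa\mathbb B_1$. This sum has $D_b$-norm at most $q$, by \eqref{eq:q}.

\emph{Inductive step.} Let $\nu$ have children $\lambda$ and $\mu$, and put $N_d\doteq q^{(3j-2)d}$. For $1\le d+e\le k$, let $F_{d,e}$ be the projection of $F$ on $H_{\lambda,d}\otimes H_{\mu,e}$, so that $F_r=\sum_{d+e=r}F_{d,e}$.

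Fix the signs $y$ below $\mu$. By the claim for $\lambda$, the projection of $F(\cdot,y)$ on $H_{\lambda,d}$ equals $\psi_d(y)+\Delta_d(y)$, where $\|\psi_d(y)\|_{D_{\lambda,d}}\le N_d$ and $\sum_{d\ge1}\|\Delta_d(y)\|_2^2\le\alpha_{j-1}^2$. Let $\Sigma_d$ be the mixture that Lemma~\ref{lem:mixture} gives for $\psi_d$, and let $\Sigma_0\doteq1$. Let $Q_{d,e}$ project on the eigenvectors of $\Sigma_d$ with eigenvalues below
\[
\theta_{d,e}\doteq(N_d\,q^{d+e})^{-2}\enspace .
\]
Then $Q_{0,e}=0$, and \eqref{eq:q} gives $q\ge\ln((M+1)^d/\theta_{d,e})$. Write $P_e$ for the projection on $H_{\mu,e}$. For $d\ge1$, Lemma~\ref{lem:mixture} yields
\[
\|(Q_{d,e}\otimes1)F_{d,e}\|_2\le\|(1\otimes P_e)\Delta_d\|_2+4q^{-d-e/2}\enspace .
\]
The projections $P_e$ are mutually orthogonal, and $\sum_{d\ge1,e\ge0}16q^{-2d-e}\le25/q^2$. Hence
\begin{equation}\label{eq:oneside}
\sum_{d,e}\|(Q_{d,e}\otimes1)F_{d,e}\|_2^2\le(\alpha_{j-1}+5/q)^2\enspace .
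\end{equation}
Exchanging the two children gives mixtures $\Sigma'_e$ of $D_{\mu,e}$, thresholds $\theta'_{d,e}\doteq(N_e\,q^{d+e})^{-2}$ and projections $Q'_{d,e}$ that satisfy the analogue of \eqref{eq:oneside}. Define
\[
\phi_{d,e}\doteq\big((1-Q_{d,e})\otimes(1-Q'_{d,e})\big)F_{d,e}\enspace ,\qquad\phi_r\doteq\sum_{d+e=r}\phi_{d,e}\enspace .
\]
For projections we have $1-(1-Q)\otimes(1-Q')\preceq Q\otimes1+1\otimes Q'$. So the total squared error is at most $2(\alpha_{j-1}+5/q)^2=\alpha_j^2$.

Let $r=d+e$. The operator $\Sigma_d\otimes\Sigma'_e$ is a mixture of $D_{\nu,r}$, and $\phi_{d,e}$ lies in the span of its eigenvectors with eigenvalues at least $\theta_{d,e}\theta'_{d,e}=q^{-6jr}$. By \eqref{eq:top} and Lemma~\ref{lem:selfbounding}(i),
\[
\|\phi_r\|_{D_{\nu,r}}\le q^{3jr}\sum_{d+e=r}\|F_{d,e}\|_2\le q^{3jr}\sqrt{2(r+1)}\le q^{(3j+1)r}\enspace .
\]
This proves the claim.

At the root, $\alpha_s\le\sqrt B(\alpha+18/q)\le\eta$. So $\phi\doteq\E g+\sum_{d=1}^k\phi_d$ is within $\eta$ of $\Pi g$. All dictionary elements are products, and the coefficients sum in absolute value to at most $\kappa+kq^{(3s+1)k}$. This is at most $\exp(Ck\ln B\ln(B\kappa/\eta))$. \qed
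\end{proof}

\subsection{Proof of Proposition~\ref{prop:learn}}
\begin{proof}
We have $g=h_K$ for the Minkowski average $K\doteq\sum_\zeta\Pr(\zeta)\,(\zeta\circ T)$. By symmetry and Jensen's inequality every $\zeta\circ T$ is $\kappa$-normal, and hence so is $K$. One call produces the vector $z\doteq\zeta\circ t(\zeta\circ x)$, which has $|z|\le1$. The point $\bar t(x)\doteq\E_\zeta z$ lies in $K$ and satisfies $\ip{\bar t(x)}x=g(x)$, so $\bar t$ is an oracle for $K$.

We shall twice use the following inequality, valid for any orthogonal projection $P$ because $\|P\phi\|_2\le\|\phi\|_2$:
\begin{equation}\label{eq:project}
\|F-P\phi\|_2^2\le\|F-\phi\|_2^2+2\ip F{\phi-P\phi}\enspace .
\end{equation}
The algorithm has four steps, and each fails with probability at most $0.01$. If one of the dimension bounds stated below is exceeded, it stops and returns $0$.

\emph{Step 1: a random partition.} Let $B$ be the least power of two with $B\ge100k/\eta^2$. Assign the coordinates to blocks independently and uniformly. A set $S$ with $|S|\le k$ has two elements in one block with probability at most $k|S|/(2B)$. By Lemma~\ref{lem:selfbounding}(i), the expectation of $\|g^{\le k}-\Pi g\|_2^2$ is at most $k/B$. So $\|g-\Pi g\|_2\le2\eta$ with probability at least $0.99$. In that case there is a combination of products $\phi=\sum_uc_uu$ with
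\[
\|g-\phi\|_2\le3\eta\enspace ,\qquad\sum_u|c_u|\le N\enspace ,
\]
where $N$ is the bound of Proposition~\ref{prop:products}. The algorithm knows $N$, but not $\phi$. Put $\gamma\doteq\eta^2/(6\kappa BN)$.

\emph{Step 2: a subspace in each block.} Draw $n_1\doteq\lceil100\gamma^{-8}\rceil$ independent copies of $z$. Let $\Gamma\doteq\E\,zz^\top$, and let $\tilde\Gamma$ be its empirical version. The expected squared Hilbert--Schmidt norm of $\tilde\Gamma-\Gamma$ is at most $1/n_1$. So its operator norm is at most $\gamma^4$ with probability at least $0.99$.

Let $V_b$ be spanned by the constant $1$, the linear forms given by the restrictions of the $n_1$ vectors to $I_b$, and the functions $x_i$ with $i\in I_b$ and $\tilde\Gamma_{ii}>\gamma^4$. Then $\dim V_b\le1+n_1+\gamma^{-4}$.

Let $w$ be an affine function of the block $I_b$ that is orthogonal to $V_b$ and has $\|w\|_2\le1$. Then $w=\sum_{i\in I_b}w_ix_i$, the coefficient vector satisfies $w^\top\Gamma w\le\gamma^4$, and $w_i=0$ unless $\Gamma_{ii}\le2\gamma^4$. Lemma~\ref{lem:selfbounding}(ii), applied to $\bar t$, gives
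\[
\big|\E_{I_b}[gw]\big|\le\Big|\sum_iw_i\E_{I_b}[\bar t_i]\Big|+\Big(\kappa\sum_ir_iw_i^2\Big)^{1/2}\enspace .
\]
As a function of the other signs, the first term has $L^2$ norm at most $(w^\top\Gamma w)^{1/2}\le\gamma^2$. For the second term we use $\E r_i=\E[z_ix_i]\le\Gamma_{ii}^{1/2}$. Altogether
\begin{equation}\label{eq:outside}
\big\|\E_{I_b}[gw]\big\|_2\le\gamma^2+(\sqrt2\,\kappa\gamma^2)^{1/2}\le3\kappa\gamma\enspace .
\end{equation}
The projection $u'$ of a product $u$ on $V_1\otimes\dots\otimes V_B$ is the product of the projected factors. Replacing the factors one at a time and using \eqref{eq:outside} gives $|\ip g{u-u'}|\le3\kappa\gamma B$. By \eqref{eq:project}, the function $\phi'\doteq\sum_uc_uu'$ satisfies
\[
\|g-\phi'\|_2^2\le9\eta^2+6\kappa\gamma BN=10\eta^2\enspace .
\]

\emph{Step 3: merging the blocks.} This step is a version of the algorithm of \citet{KM93} with eigenvectors in place of monomials. The same kind of sweep is used for tensor trains \citep{Ose11} and matrix product states \citep{Bakshi}.

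Let $\Theta\doteq(C_0\kappa)^2/\eta$, $Y\doteq\min\{h(\zeta\circ x),\Theta\}$ and $\bar g(x)\doteq\E_\zeta Y$. By \eqref{eq:khintchine}, $\|g-\bar g\|_2^2\le\E\,h(\zeta\circ x)^4/\Theta^2\le\eta^2$. Hence $\|\bar g-\phi'\|_2^2\le18\eta^2$.

We build spaces $U_b$ of functions of the first $b$ blocks, each with an orthonormal basis, starting from the space $U_0$ of constants. Given $U_{b-1}$, consider on $U_{b-1}\otimes V_b$ the quadratic form
\[
\rho_b(\psi)\doteq\big\|\E_{I_1\cup\dots\cup I_b}[\bar g\psi]\big\|_2^2\enspace .
\]
By Bessel's inequality its trace is at most $\Theta^2$. In the tensor product basis $\psi_1,\dots,\psi_r$, its entries are $\E[YY'\psi_i(x)\psi_j(x')]$. Here $x$ and $x'$ are independent on the first $b$ blocks and equal on the others, and $Y,Y'$ are computed at $x,x'$ with independent copies of $\zeta$. Each of these variables has second moment at most $\Theta^4$. So $\lceil100Br^2\Theta^4\gamma^{-4}\rceil$ pairs of calls give, after symmetrization, an estimate of $\rho_b$ within $\gamma^2$ in operator norm, except with probability $1/(100B)$.

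Let $U_b$ be spanned by the eigenvectors of this estimate with eigenvalues above $2\gamma^2$. On unit vectors of $U_b$ we have $\rho_b\ge\gamma^2$, so $\dim U_b\le\Theta^2/\gamma^2$. On unit vectors of $U_{b-1}\otimes V_b$ orthogonal to $U_b$ we have $\rho_b\le3\gamma^2$.

Let $P$ be the projection on $U_B$, and let $u=u_1\cdots u_B$ be a product with $u_b\in V_b$. Put $\omega_0\doteq1$, and let $\omega_b$ be the projection of $\omega_{b-1}u_b$ on $U_b$. Then
\[
u-\omega_B=\sum_{b=1}^B(\omega_{b-1}u_b-\omega_b)\,u_{b+1}\cdots u_B\enspace .
\]
The $b$-th term is orthogonal to $U_b\otimes V_{b+1}\otimes\dots\otimes V_B$, which contains $U_B$. Hence $Pu=\omega_B$. The inner product of the $b$-th term with $\bar g$ is at most $\rho_b(\omega_{b-1}u_b-\omega_b)^{1/2}\le2\gamma$ in absolute value. Therefore $|\ip{\bar g}{u-Pu}|\le2\gamma B$, and \eqref{eq:project} gives
\[
\|\bar g-P\bar g\|_2^2\le\|\bar g-P\phi'\|_2^2\le18\eta^2+4\gamma BN\le25\eta^2\enspace .
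\]

\emph{Step 4: the coefficients.} For each element $\psi$ of the basis of $U_B$, estimate $\ip{\bar g}\psi=\E[Y\psi(x)]$ by its empirical mean over $\lceil100\,\Theta^4/(\gamma\eta)^2\rceil$ new calls. Let $\tilde g\in U_B$ have these coefficients. Then $\E\|\tilde g-P\bar g\|_2^2\le\eta^2/100$, so $\|\tilde g-P\bar g\|_2\le\eta$ with probability at least $0.99$.

If no step fails, then $\|g-\tilde g\|_2\le\eta+5\eta+\eta=7\eta$. All dimensions and sample sizes are polynomial in $1/\gamma$, and $\ln(1/\gamma)\le Ck\ln(k/\eta)\ln(k\kappa/\eta)$. The basis of $U_b$ is stored by its coefficients in the basis of $U_{b-1}\otimes V_b$. All basis functions can thus be evaluated at a point by one pass through the blocks, in time polynomial in $m$ and $1/\gamma$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first analyse the trials that skip the oracle.

\begin{lemma}\label{lem:skip}
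Let $T\subset\mathbb B_2$. Let $\tilde h$ and $\pi$ be functions on the cube that can be evaluated without calls, with $0<\pi\le1$. Suppose that $\E\pi\le p$ for a known $p\le1$, and that $\E[(h-\tilde h)^2/\pi]\le A$. Then, for $n\ge100$, there is an $n$-call estimator with $|\tilde R-R|\le C\sqrt{(2+A)p/n}$ with probability at least $0.98$.
\end{lemma}
\begin{proof}
In one trial, draw $x$ and a bit $\xi$ that equals $1$ with probability $\pi(x)$. Call the oracle only if $\xi=1$, and set
\[
Z\doteq\tilde h(x)+\xi\,\frac{h(x)-\tilde h(x)}{\pi(x)}\enspace .
\]
Then $\E[Z\mid x]=h(x)$, so $\E Z=R$ and $\Var Z\le\Var h+A\le2+A$. Average $\lfloor n/(100p)\rfloor$ independent trials, and return $0$ instead if they require more than $n$ calls. By Markov's inequality this happens with probability at most $0.01$. Chebyshev's inequality, applied to the full average, completes the proof. \qed
\end{proof}

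\begin{proof}[of Theorem~\ref{thm:main}]
We first construct an estimator with success probability $3/4$ and a budget of $n'$ calls, where $n'$ exceeds a large constant. If $R=0$ then $T=\{0\}$, and the estimator below returns $0$. So assume $R>0$.

Let $\bar R$ be the $7200$-MCERA, and return $0$ if $\bar R=0$. Lemma~\ref{lem:selfbounding}(i) and \eqref{eq:khintchine} give $\Var h\le18R^2$. Hence $6\bar R\in[3R,9R]$ with probability at least $0.99$. Divide $T$ by $6\bar R$. By \eqref{eq:khintchine} the rescaled set is $1$-normal, and we work with it from now on.

Let $L\ge7$ be an integer, $\tau\doteq1/L$ and $k\doteq\lceil3L\ln L\rceil$. Then $2(1-\tau)^k\le\tau^2$. By Proposition~\ref{prop:sandwich}, we may apply Proposition~\ref{prop:learn} to $g_0$ and to $g_1$ with $\kappa=1$ and $\eta=\tau$. This takes at most $\exp(CL\ln^3L)$ calls. Choose $L\doteq\lfloor c\ln n'/(\ln\ln n')^3\rfloor$, with $c$ so small that at most $n'/2$ calls have been used so far.

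Put $\tilde g^+\doteq\tilde g_0/(1-\tau)$ and $\tilde g^-\doteq2\tilde g_0-\tilde g_1$, and define
\[
\Delta\doteq|\tilde g^+-\tilde g^-|+\tau\enspace ,\qquad\varrho\doteq|\tilde g^+-g^+|+|\tilde g^--g^-|\enspace .
\]
With probability at least $0.92$ we have $\|\varrho\|_2\le14\tau+21\tau=35\tau$. Then Proposition~\ref{prop:sandwich} gives $\E\Delta\le2\tau+35\tau+\tau=38\tau$. From $g^-\le h\le g^+$ we get $|h-\tilde g^+|\le\Delta+\varrho$ everywhere. Since $\Delta\ge\tau$,
\[
\E\,\frac{(h-\tilde g^+)^2}\Delta\le2\,\E\Delta+\frac{2\|\varrho\|_2^2}\tau\le C\tau\enspace .
\]
Let $\pi\doteq\min\{1,\tau\Delta\}$. Then $\E\pi\le38\tau^2\le1$, and
\[
\E\,\frac{(h-\tilde g^+)^2}\pi\le\|h-\tilde g^+\|_2^2+\frac1\tau\,\E\,\frac{(h-\tilde g^+)^2}\Delta\le C\enspace .
\]
Here we used that $h$ and $g_0$ have mean in $[0,1]$ and variance at most $2$. Lemma~\ref{lem:skip}, applied with the remaining calls, gives error $C\tau/\sqrt{n'}$. On the original scale this is at most $CR/(L\sqrt{n'})$. The total failure probability is at most $0.11$, and there are at most $n'L^2$ trials, so the running time is polynomial.

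Finally, take the median of $\lceil8\ell\rceil$ runs with $n'\doteq\lfloor n/\lceil8\ell\rceil\rfloor$. Since $\ell\le\sqrt n$, we have $n'\ge cn/\ell\ge c\sqrt n$. Hence $L\ge c\ln n/(\ln\ln n)^3$, and the theorem follows. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:varupper}}
\begin{proof}
After division by $\sqrt{v/m}$, the set $T$ is $\sqrt d$-normal. By Lemma~\ref{lem:selfbounding}(i), $\|h^{>k}\|_2^2\le2/k$. Apply Proposition~\ref{prop:learn} with $\zeta\equiv\mathbf 1$ and $\eta=\sqrt{2/k}$. With $\exp(Ck\ln k\ln(kd))$ calls it gives $\tilde h$ with $\|h-\tilde h\|_2^2\le98/k$, with probability at least $0.96$. If the constant in the hypothesis is large enough, this uses at most half of the budget $n'\doteq\lfloor n/\lceil8\ell\rceil\rfloor$, and $n'\ge200$. Lemma~\ref{lem:skip} with $\pi\equiv1/k$ and $A=98$ now gives error $C/\sqrt{kn'}$. Take the median of $\lceil8\ell\rceil$ runs and undo the scaling. \qed
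\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:bits}
Let $n\ge\ell$. Consider instances indexed by the subsets $A$ of a finite set $\Omega$ with $|\Omega|\ge256n$. Suppose that the quantity to be estimated is $a+b|A|/|\Omega|$, where $a$ and $b>0$ do not depend on $A$. Suppose also that each query $w$ determines an element of $\Omega$, and that the answer depends only on $w$ and on whether this element is in $A$. Then every $n$-call estimator has, on some instance, error at least $\frac b{14}\sqrt{\ell/n}$ with probability greater than $\delta$.
\end{lemma}
\begin{proof}
Let $\beta\doteq\frac17\sqrt{\ell/n}$. Under two hypotheses, put each element in $A$ independently with probability $\frac12+\beta$ or $\frac12-\beta$. The estimator sees at most $n$ of these bits. By the chain rule, the divergence between the two laws of its observations is at most $4n\beta^2/(\frac14-\beta^2)\le18n\beta^2\le\ell/2$.

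By Hoeffding's inequality, $|A|/|\Omega|$ is within $\beta/2$ of its mean, except with probability $2\exp(-|\Omega|\beta^2/2)\le2\delta^2\le\delta$. Suppose that on every instance the error is below $b\beta/2$ with probability at least $1-\delta$. Then comparing the estimate with $a+b/2$ is a test with both error probabilities at most $2\delta$. This contradicts Lemma~\ref{lem:test}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $k\doteq\lceil\log_2n\rceil+9$, let $r$ be odd with $kr\le m$, and fix $k$ disjoint groups of $r$ sample points. For $y\in\{-1,1\}^k$, let $f_y$ equal $y_i$ on the $i$-th group and $0$ outside the groups. Let $\Omega\doteq\{y:\prod_iy_i=1\}$, so that $|\Omega|\ge256n$. For $A\subseteq\Omega$, let $\F_A$ consist of the zero function and of all $f_y$ with $y\in A$ or $y\notin\Omega$.

Given a query $w$, let $W_i$ be the sum of its entries in group $i$, and let $y$ be the vector of signs of the $W_i$, counting $0$ as positive. If $f_y\in\F_A$, the oracle answers with $f_y$. Otherwise it flips the sign $y_i$ at the first index that minimizes $|W_i|$, and answers with the resulting function. This function is in $\F_A$. It is optimal among all $f_{y'}$ with $y'\ne y$, and its value is nonnegative. So this is an oracle, and each answer depends on at most one bit of $A$.

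For $w=x$, the $W_i$ are independent, symmetric and odd. Hence $y$ is uniform and independent of $(|W_i|)_{i\le k}$, and
\[
mR=k\,\E|W_1|-\Big(1-\frac{|A|}{|\Omega|}\Big)\E\min_i|W_i|\enspace .
\]
Lemma~\ref{lem:bits} applies with $b=\frac1m\E\min_i|W_i|$.

For (a), take $r=1$. Then $b=1/m$ and $0<R\le k/m$, so $b\ge R/k$.

For (b), take the largest admissible $r$, so that $r\ge m/(3k)$. Each value of $W_i$ is odd and has probability at most $r^{-1/2}$. So $\Pr(|W_i|<s)\le2s/\sqrt r$ for all $s>0$. With $s=\sqrt r/(4k)$, a union bound gives $\E\min_i|W_i|\ge\sqrt r/(8k)$. Therefore $b\ge ck^{-3/2}m^{-1/2}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:values}}
\begin{proof}
Let $\beta\doteq\sqrt{\ell/(2n)}$ and $T=\{0,sG\}$, where $G$ is a standard Gaussian vector and $s\in\{1,1+\beta\}$. The value $h(w)$ is determined by $\ip{sG}w$. After orthonormalizing the queries, the observations are determined by at most $n$ independent $\mathcal N(0,s^2)$ variables. The divergence of $\mathcal N(0,1)$ from $\mathcal N(0,s^2)$ is $\ln s+(s^{-2}-1)/2\le(\ln s)^2$. So the total divergence is at most $n\beta^2=\ell/2$.

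The ratio $R/s=\frac12\E_x|\ip Gx|$ is a $\frac12$-Lipschitz function of $G$ with mean $\sqrt{m/(2\pi)}$. For large $m$, Gaussian concentration puts it within a factor $1\pm\beta/10$ of its mean with probability at least $1-\delta$. Since $(1+\beta/10)^2<(1+\beta)(1-\beta/10)^2$, an estimate with relative error below $\beta/10$ then determines $s$. By Lemma~\ref{lem:test}, such an estimate cannot succeed with probability $1-\delta$ on every instance. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:varlower}}
\begin{proof}
We construct sets in $\R^d$ that contain $0$ and have radius at most $9/8$. Multiplying them by $\frac89\sqrt{v/m}$ and appending zero coordinates gives instances in $\mathcal C(v,d)$.

For a $d^j\times d^j$ matrix $A$ and $w\in\R^d$, let $p_A(w)\doteq\ip{w^{\otimes j}}{Aw^{\otimes j}}$. In particular $p_{\mathrm{Id}}(w)=|w|^{2j}$. Let $G$ have independent standard Gaussian entries, and put $\mu\doteq\sqrt{\ell/n}$ and $\lambda\doteq1/(40j^{5/2}\sqrt d)$. Under hypothesis $\iota\in\{0,1\}$, define
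\[
A\doteq G+\iota\mu\,\mathrm{Id}\enspace ,\qquad h(w)\doteq|w|\big(1+\lambda\,p_A(w/|w|)\big)\enspace ,\qquad h(0)\doteq0\enspace .
\]

\emph{The instance is valid with high probability.} For unit vectors $w,w'$,
\[
\E\big(p_G(w)-p_G(w')\big)^2=2\big(1-\ip w{w'}^{2j}\big)\le2j|w-w'|^2\enspace .
\]
By the Sudakov--Fernique inequality and Gaussian concentration \citep{BLM13}, $\max_{|w|=1}|p_G(w)|\le\sqrt{2jd}+2\sqrt\ell$ except with probability $2\delta^2$. On this event, $\lambda|p_A|\le5\lambda\sqrt{jd}=1/(8j^2)$ on the sphere. The restriction $\varphi$ of $h$ to a great circle is a trigonometric polynomial of degree at most $2j$. Bernstein's inequality for such polynomials gives $|\varphi''|\le(2j)^2\max|\varphi-1|\le1/2$. Thus $\varphi+\varphi''>0$, so $h$ is convex on every plane through $0$, and hence on $\R^d$. As $\frac78|w|\le h(w)\le\frac98|w|$, it is the support function of a convex body that contains $0$ and has radius at most $9/8$. An oracle is given by $t(w)=\nabla h(w)$ for $w\ne0$ and $t(0)=0$. We give the estimator these answers, for at most $n$ calls, whether or not the event holds.

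\emph{The ERA reveals the hypothesis.} We have $R=\sqrt d\,(1+\lambda\iota\mu+\lambda Z)$, where $Z\doteq\E_x\,p_G(x/\sqrt d)$ is a centred Gaussian variable. For an independent copy $x'$ of $x\in\{-1,1\}^d$,
\[
\Var Z=\E\big(\ip x{x'}/d\big)^{2j}\le\frac{(2j-1)!!}{d^j}\le\Big(\frac jd\Big)^j\le\frac1{64n}\enspace .
\]
So $|Z|<\mu/4$ except with probability $2\delta^2$. Suppose that on every valid instance the error is below $\sqrt d\,\lambda\mu/4=\mu/(160j^{5/2})$ with probability at least $1-\delta$. Then comparing $\tilde R$ with $\sqrt d\,(1+\lambda\mu/2)$ is a test for $\iota$ with both error probabilities at most $\delta+4\delta^2\le2\delta$.

\emph{The calls do not reveal the hypothesis.} By Euler's identity, the answer at $w$ is a function of $w$ and of $\nabla p_A(w)$. The entries of this gradient are linear functionals of $A$. Identify functionals with matrices through the Hilbert--Schmidt inner product, and let $\mathcal W$ be the span of those measured at the queries $w_1,\dots,w_n$.

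Fix the internal randomness of the estimator, and orthonormalize the functionals in the order in which they are requested. Given the past, a new unit functional $E$ returns a Gaussian variable with variance $1$ and mean $\iota\mu\ip E{\mathrm{Id}}$. By the chain rule, the divergence between the two hypotheses is at most $\frac12\mu^2\,\E\|P_{\mathcal W}\mathrm{Id}\|_{\mathrm{HS}}^2$, where $P_{\mathcal W}$ is the projection on $\mathcal W$.

Let $J$ be the matrix of the orthogonal projection on the span of $w_1^{\otimes j},\dots,w_n^{\otimes j}$. The polynomial $p_{\mathrm{Id}-J}$ is nonnegative and vanishes at each $w_i$, so its gradient vanishes there too. This says that $\mathrm{Id}-J$ is orthogonal to $\mathcal W$. Hence
\[
\|P_{\mathcal W}\mathrm{Id}\|_{\mathrm{HS}}^2=\|P_{\mathcal W}J\|_{\mathrm{HS}}^2\le\operatorname{rank}J\le n\enspace .
\]
The divergence is therefore at most $n\mu^2/2=\ell/2$, and the test above contradicts Lemma~\ref{lem:test}. \qed
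\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Translating $K$ does not change $W(K)$, so after one call we may assume $0\in K$. Then $h_K$ is Lipschitz with constant $\max_{t\in K}|t|\le\sqrt{2\pi}\,W(K)$. Let $T\subset\R^{mr}$ be obtained from $K$ by repeating each coordinate $r$ times and dividing by $\sqrt r$. One call for $K$ simulates one call for $T$. Moreover $\E h_T=\E\,h_K(X_r)$, where the coordinates of $X_r$ are independent normalized sums of $r$ signs. By the central limit theorem, for some $r$ depending only on $m$ and $n$ there is a coupling with $\E|X_r-G|\le1/n$. Then $|\E h_T-W(K)|\le3W(K)/n$, and Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $\Omega\doteq\{1,\dots,256n\}$, and let $e_i$ be the coordinate vectors. For $A\subseteq\Omega$, let $K_A$ be the convex hull of
\[
\{e_i:i\in A\}\cup\big\{\tfrac12(e_i+e_j):i,j\in\Omega,\ i\ne j\big\}\enspace .
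\]
Given $w$, let $i$ and $j$ index its largest and second largest coordinates in $\Omega$, with ties broken by index. The oracle returns $e_i$ if $i\in A$, and $\frac12(e_i+e_j)$ otherwise. If $G_{(1)}\ge G_{(2)}$ are the two largest coordinates of $G$ in $\Omega$, then
\[
W(K_A)=\tfrac12\,\E\big[G_{(1)}+G_{(2)}\big]+\frac{|A|}{|\Omega|}\cdot\tfrac12\,\E\big[G_{(1)}-G_{(2)}\big]\le C\sqrt{\ln n}\enspace .
\]
Given $G_{(2)}=y$, the variable $G_{(1)}$ is a standard Gaussian conditioned to exceed $y$, and its mean excess over $y$ is at least $c/(1+|y|)$. Since $\E|G_{(2)}|\le C\sqrt{\ln n}$, Jensen's inequality gives $\E[G_{(1)}-G_{(2)}]\ge c/\sqrt{\ln n}$. So Lemma~\ref{lem:bits} applies with $b\ge c\,W(K_A)/\ln n$ for all $A$. \qed
\end{proof}

\end{document}
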